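# How Many Mutations Does It Take to Overthrow a Mixed ESS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** No mixed ESS outscores every member of every group of rare mutants. We ask whether such a group can actually displace it. A regular ESS of a symmetric two-player game withstands every finite group of mixed-strategy mutants, under every Lipschitz monotone selection dynamic, if and only if the game on its support is a partnership game up to column constants. Otherwise, suitable mutants and a suitable monotone dynamic take its share from one to zero. An angle $\theta$ measuring the distance from a partnership game controls the number of mutants needed. This number lies between $\pi/(2\theta)$ and $\pi/(2\theta)+2$ when the support has three strategies. For small $\theta$ it lies between two powers of $1/\theta$ on any fixed larger support, and has order $\log\log(1/\theta)$ on supports of size at least $\log_2\log_2(1+1/\theta)+4$.

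## 1 Introduction

An evolutionarily stable strategy (ESS) earns more than any single rare mutant (Maynard Smith and Price, 1973). Ghatak, Rao and Shaiju (2012) required it to earn more than each of several mutants present together. They proved that testing two mutants is enough and that only pure strategies can pass. In particular the Hawk–Dove ESS fails, and they left the biological meaning of this failure open.

A mutant that outscores the incumbent gains ground, but its advantage may soon disappear. We therefore ask: *can several mutants, by taking turns, drive a mixed ESS out of the population, and how many of them does it take?* The static test uses only the ranking of payoffs, so we allow every selection dynamic that respects this ranking.

Under the replicator dynamic the answer is no, by the strong stability theory of Cressman (1992). For populations of pure strategists, Friedman (1991) described a monotone dynamic that destabilizes an ESS. Cressman (1997) and Sandholm (2010) proved local stability of regular ESS for large classes of dynamics. Boyd and Lorberbaum (1987) used combinations of mutants in repeated games, and Bendor and Swistak (1998) related dominance conditions to stability under all monotone processes. Multiple mutations have also been studied for preferences (Tu and Juang, 2018) and on networks (Dubey and Chakraborty, 2026). We know of no earlier work that identifies the mixed ESS which survive all groups of mutants under all monotone dynamics, or that counts the mutants needed against the others.

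We do both for regular ESS. The survivors are exactly those whose support carries a partnership game, and they include the Hawk–Dove ESS. Every other regular ESS can be driven to extinction. The count differs sharply from the static one: two mutants never succeed, and no fixed number succeeds in all these games. It also depends strongly on the support. At the angle $\theta=10^{-38}$, a regular ESS with three strategies in its support withstands any $10^{38}$ mutants, while one with ten can be overthrown by $33$.

Section 2 gives the definitions and a dynamic interpretation of the static test. Section 3 proves a stability criterion, and Section 4 constructs takeovers. Section 5 contains the characterization and the count for three strategies. Section 6 treats larger supports, and Section 7 lists open questions.

## 2 Dynamic Stability

Let $\Delta\subset\mathbb R^k$ be the set of mixed strategies of a symmetric two-player game with bilinear payoff $u$. The population consists of an incumbent $r^0=p$ and mutants $r^1,\dots,r^m\in\Delta\setminus\{p\}$, with shares $x_0,\dots,x_m$. Its mean strategy is $w=\sum x_ir^i$, and type $i$ earns $u_i=u(r^i,w)$.

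**Definition 2.1** (Samuelson and Zhang, 1992; Weibull, 1995). A *monotone dynamic* is a system $\dot x_i=x_ig_i(x)$ in which $g$ is Lipschitz, $\sum x_ig_i=0$, and $g_i>g_j$ if and only if $u_i>u_j$.

**Definition 2.2.** The incumbent *withstands* the mutants if, for every monotone dynamic, the state $x_0=1$ is Lyapunov stable and $w(t)\to p$ along all solutions starting near it. The mutants *overthrow* $p$ if some monotone dynamic has a solution with $x_0(t)\to1$ as $t\to-\infty$ and $x_0(t)\to0$ as $t\to\infty$. We write $N(p)$ for the least length of a list of mutants that $p$ does not withstand.

We use the ratios $z_i=x_i/x_0$, which satisfy $\dot z_i=z_i(g_i-g_0)$. In Definition 2.2 the invasion barrier may depend on the mutants and on the dynamic. Forbidding this dependence gives back the static notion.

**Proposition 2.1.** *An ESS $p$ is stable against multiple mutations in the sense of Ghatak, Rao and Shaiju if and only if there is $\varepsilon>0$ such that, for all mutants and all monotone dynamics, a total mutant share below $\varepsilon$ never reaches $1/2$.*

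*Proof.* If $p$ is stable in their sense, it is a best reply to every $w$ near $p$ (their Section 4). Hence $x_0$ is nondecreasing when it is close to one.

Otherwise, by their Section 3, there are a best reply $q\ne p$ to $p$ and a strategy $r$ with $\alpha=u(q,r)-u(p,r)>0$. Also $\beta=u(p,q)-u(q,q)>0$. Take $r^1=r$ and $r^2=p+\sigma(q-p)$, so that
$$u_2-u_0=\sigma x_0(\alpha z_1-\beta\sigma z_2).$$
Let $g_i-g_0=(u_i-u_0)_++\delta(u_i-u_0)$. Start from $z_1=z_2=\epsilon$, with $\epsilon$ and $\sigma$ small, and first take $\delta=0$.

While $z_1=\epsilon$ and $u_2>u_0$, we have $0<\|w-p\|=O(\epsilon)$ uniformly in $\sigma$. Local superiority of an ESS gives $\sum x_iu_i<u_0$, so $u_1<u_0$. Thus $z_1$ stays constant and $z_2$ increases to $\alpha\epsilon/(\beta\sigma)$, which exceeds $2$ for small $\sigma$. By continuity $z_2$ also exceeds $2$ at some time for small $\delta>0$, and then the dynamic is monotone. ∎

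From now on $p$ is a *regular* ESS (Taylor and Jonker, 1978), that is, an ESS whose support contains all pure best replies to it. Every completely mixed ESS is regular. Let $s$ be the size of the support. Let $V$ be the $(s-1)$-dimensional space of vectors that vanish off the support and have coordinate sum zero. The form
$$B(a,b)=-u(a,b),\qquad a,b\in V,$$
is positive definite because $p$ is an ESS. Its symmetric part is an inner product on $V$, with norm $|\cdot|$. Denote its skew part by $K$.

**Definition 2.3.** The *twist* of $p$ is the angle $\theta\in[0,\pi/2)$ with
$$\tan\theta=\max\{K(a,b):|a|,|b|\le1\}.$$

The twist vanishes exactly when the payoff matrix on the support can be made symmetric by adding a constant to each column. We then say that the support carries a *partnership game*. This always happens if $s\le2$.

**Example 2.1.** In Rock–Scissors–Paper with payoff $a$ for a win, $-b$ for a loss and $0$ for a draw, where $a>b>0$, the uniform strategy is an ESS. Its twist satisfies $\tan\theta=\sqrt3\,(a+b)/(a-b)$, so $\theta>\pi/3$.

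## 3 Partnership Games

Let $U$ be a finite list of nonzero vectors in $V$. Coefficients $(a_v)_{v\in U}$ are *admissible at* $y$ if each $v$ satisfies $a_v=0$ or $a_vB(v,y)<0$.

**Definition 3.1.** The list $U$ is *damped* if there are $c>0$ and a Lipschitz function $L$ on $\operatorname{span}U$, positively homogeneous of degree one and positive off the origin, such that
$$\limsup_{t\downarrow0}\frac{L(y+t\sum a_vv)-L(y)}t\le-\frac c{|y|}\sum|a_v|\,|B(v,y)|$$
for all $y\ne0$ in $\operatorname{span}U$ and all coefficients admissible at $y$.

If $B$ is symmetric on $\operatorname{span}U$, the function $L(y)=|y|$ shows that $U$ is damped. In that case the next lemma is a continuous-time relative of the theorem of Güntürk and Thao (2023) on the total length of a sequence of projections.

**Lemma 3.1.** *Suppose that all nonempty sublists of $U$ are damped, and put $\mu(y)=\max_{v\in U}|B(v,y)|$. There is $C$ such that every path in $V$ with $\dot y=\sum a_vv+e$, where $a$ and $e$ are continuous and $a(t)$ is admissible at $y(t)$, satisfies*
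$$\int_0^T\sum|a_v|\le C\Big(\mu(y(0))+\int_0^T|e|\Big).$$

*Proof.* We use induction on the length of $U$. Let $C_0\ge1$ be valid for all proper sublists. Projecting onto $W=\operatorname{span}U$ along $\{y:B(W,y)=0\}$ preserves every $B(v,y)$. So we may assume that $y,e\in W$, where $\mu$ is a norm. Put $\beta=\max_{v\in U}\mu(v)$ and $\epsilon=\min\{1/2,1/(4\beta C_0)\}$. Implied constants depend only on $U$ and $B$.

Suppose first that $y$ never vanishes. For a time interval $J$ let
$$D(J)=\int_J\Big(|e|+\frac1{|y|}\sum|a_v||B(v,y)|\Big).$$
Differentiating $L(y(t))$ shows that $D([0,T])$ and $\sup|y|$ are both $O(\mu(y(0))+\int|e|)$.

Fix a time $t_0$. By the pigeonhole principle there is $r=\epsilon^j\mu(y(t_0))$, with $0\le j\le|U|$, such that each number $|B(v,y(t_0))|$ is either at least $r$ or at most $\epsilon r$. Call $v$ large or small accordingly. At least one vector is large. Let $J$ run from $t_0$ until $\mu(y-y(t_0))=r/2$, or until $T$ if this never happens.

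On $J$ we have $|y|=O(r)$, and $|B(v,y)|\ge r/2$ for large $v$. So the large vectors contribute $O(D(J))$ to $\int_J\sum|a_v|$. Absorbing their motion into $e$ and applying the induction hypothesis to the small ones gives
$$\int_J\sum|a_v|\le C_0\epsilon r+O(D(J)).$$
If $J$ ends with displacement $r/2$, then $r/2\le\beta C_0\epsilon r+O(D(J))$, and hence $r=O(D(J))$. Finitely many consecutive intervals of this kind cover $[0,T]$, since $|y|$ is bounded below. The last one has $r=O(\sup|y|)$. Summing proves the bound.

In general $a=0$ wherever $y=0$. Apply the bound to compact subintervals of each component of $\{t:y(t)\neq0\}$, pass to the limit, and sum. ∎

Call a mutant *inner* if its support lies in that of $p$, and *outer* otherwise. Put $v_i=r^i-p$.

**Proposition 3.1.** *If all nonempty sublists of $(v_i)_{i\text{ inner}}$ are damped, then $p$ withstands the mutants.*

*Proof.* For outer $j$, define $\tilde v_j\in V$ by $B(a,\tilde v_j)=-u(a,v_j)$ for all $a\in V$. Let
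$$y=\sum_{i\text{ inner}}z_iv_i+\sum_{j\text{ outer}}z_j\tilde v_j.$$
For inner $i$ we have $u_i-u_0=-x_0B(v_i,y)$, so the coefficients $\dot z_i$ are admissible at $y$. By regularity, outer mutants earn less than $p$ in a neighbourhood of $z=0$, and their ratios are nonincreasing there.

By Lemma 3.1, the total variation of $z$ is $O(\|z(0)\|)$ for as long as $z$ stays in this neighbourhood. Hence $z=0$ is stable, and nearby solutions converge to rest points. At such a rest point every type present earns $u_0$. So no outer mutant is present, and $B(y,y)=\sum z_iB(v_i,y)=0$. This gives $w=p$. ∎

**Theorem 3.1.** *A regular ESS withstands any one or two mutants. If $\theta=0$, it withstands every finite list of mutants.*

*Proof.* Proposition 3.1 applies if $\theta=0$ or if the inner $v_i$ span at most a line. It remains to consider two inner mutants with $v_1,v_2$ independent.

The matrix $G_{ij}=B(v_i,v_j)$ has positive diagonal and positive determinant. Thus there are $b_1,b_2>0$ with
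$$G_{ii}b_i+\min(G_{ij},0)\,b_j>0\quad\text{for }\{i,j\}=\{1,2\}.$$
If $z\ne0$ and $i$ maximizes $z_i/b_i$, then $(Gz)_i>0$, so $\dot z_i<0$. Therefore $\max_i z_i/b_i$ is a strict Lyapunov function. ∎

## 4 Takeovers

An oriented segment from $y$ to $y+a$ in $V$ is *favourable* if $B(a,y')<0$ at all its points $y'$, including the endpoints.

**Definition 4.1.** A finite list $U$ in a nonzero subspace $W\subset V$ *reverses* $W$ if some polygon in $W$ leads from a point $y$ to $-y$, has favourable edges parallel to members of $U$, and its edges span $W$.

A monotone dynamic cannot promote one mutant without also promoting all those that earn more. We get around this by giving the mutants very different abundances and very different distances from $p$.

**Theorem 4.1.** *If $U$ reverses a subspace of $V$, then some list of at most $|U|+1$ mutants overthrows $p$.*

*Proof.* **A closed curve.** Follow the reversing polygon by its negative. In the resulting favourable polygon, the signed amounts of each member of $U$ sum to zero. So it is the image, under a map $a\mapsto y_0+\sum a_vv$, of a closed polygon in $\mathbb R^U$ with axis-parallel edges.

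Among closed axis-parallel polygons with favourable image, choose one with the fewest edges. Adjacent edges cannot have the same direction, by minimality, or opposite directions, since both are favourable. Nonadjacent edges cannot meet, since we could then cut off a polygon with fewer edges. So the polygon is simple. Let $v_1,\dots,v_m$ be the vectors it uses. Each is used in both directions.

Round the corners to obtain a smooth embedded curve $a^0(t)\in\mathbb R^m$ of period one and nonzero velocity. After changing $y_0$ we may assume $a^0(0)=0$. Put
$$q_j(a)=-B\Big(v_j,\;y_0+\sum_{i\le m}a_iv_i\Big).$$
We can do the rounding so that $\dot a^0_j=c_j^+-c_j^-$ with smooth $c_j^\pm\ge0$, and so that for some $\kappa>0$,
$$\pm q_j\ge2\kappa\ \text{ within a fixed small distance of }a^0(t),\quad\text{for }t\in\operatorname{supp}c_j^\pm.\tag{1}$$

**The mutants.** For large $\lambda$ put
$$v_{m+1}=\lambda^{-m}\Big(y_0-\sum_{j\le m}\lambda^jv_j\Big)=-v_m+O(1/\lambda),\qquad\sigma_j=\lambda^{-\min(j,m)}.$$
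The mutants are $r^j=p+\sigma_jv_j$ for $1\le j\le m+1$. They lie in $\Delta$ when $\lambda$ is large. Define $q_{m+1}$ by the same formula as the other $q_j$. When $x_{m+1}>0$, set
$$\mu=\lambda^{-2m}x_{m+1},\qquad a_j=\sigma_jx_j/\mu-\lambda^j\quad(j\le m).$$
The vector $a$ determines the relative shares of the mutants. We have
$$w-p=\mu\Big(y_0+\sum_{j\le m}a_jv_j\Big),\qquad u_j-u_0=\mu\sigma_jq_j(a).$$
Suppose that $g_j-g_0=\mu h_j$, where $h_j=f(\sigma_jq_j)$ for an increasing function $f$ with $f(0)=0$. After dividing the vector field by $\mu$, the equations become
$$\dot a_j=(\lambda^j+a_j)(h_j-h_{m+1}),\qquad\frac d{dt}\log z_{m+1}=h_{m+1}.\tag{2}$$

**Steering.** Choose a smooth nondecreasing $\phi$, equal to $0$ on $(-\infty,\kappa/2]$ and to $1$ on $[\kappa,\infty)$. Define the nondecreasing functions
$$f_j^\pm(\xi)=\pm\lambda^{-j}\phi(\pm\xi/\sigma_j),\qquad j\le m.$$
Let $a$ be bounded, $j<m$ and $\pm q_j\ge\kappa$, and use $f=f_j^\pm$. Then $h_j=\pm\lambda^{-j}$, $h_i=0$ for $i>j$, and $|h_i|\le\lambda^{-j}$ for $i<j$. Hence (2) gives $\dot a=\pm e_j+O(1/\lambda)$, where $e_j$ is the coordinate vector.

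Now use $f=f_m^+$. If $q_m\ge2\kappa$, then $(h_m,h_{m+1})=(\lambda^{-m},0)$ and $\dot a=e_m+O(1/\lambda)$. If $q_m\le-2\kappa$, then $(h_m,h_{m+1})=(0,\lambda^{-m})$ and $\dot a=-e_m+O(1/\lambda)$.

Choose smooth periodic bumps $b_j\geq0$ of integral one over a period, supported where $c_j^+>0$. For $\eta\in\mathbb R^m$ with $\|\eta\|\le\lambda^{-1/2}$, put $\tilde c_j^+=c_j^++\eta_jb_j\ge0$ and
$$f_t(\xi)=\sum_{j<m}\big(\tilde c_j^+f_j^++c_j^-f_j^-\big)(\xi)+(\tilde c_m^++c_m^-)f_m^+(\xi)+\lambda^{-m-1}\xi .$$
This function has positive derivative in $\xi$. By (1), the solution of (2) with $f=f_t$ and $a(0)=0$ stays near $a^0(t)$ on $[0,1]$ and satisfies
$$\dot a=\dot a^0+(\eta_jb_j)_j+O(1/\lambda).$$
Thus $a(1)=\eta+O(1/\lambda)$. Brouwer's theorem, applied to $\eta\mapsto\eta-a(1)$, gives $\eta$ with $a(1)=0$.

The resulting periodic curve is $C^1$-close to $a^0$, so it is embedded. Over one period, $\log z_{m+1}$ increases by $\lambda^{-m}\big(\int_0^1 c_m^-+o(1)\big)>0$. Therefore $z(t+1)=\Lambda z(t)$ with $\Lambda>1$.

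**An autonomous dynamic.** On a thin tubular neighbourhood of the curve, choose a smooth map $T$ to $\mathbb R/\mathbb Z$ with $T(a(t))=t$. Choose a smooth cutoff $\chi$, with values in $[0,1]$ and compact support in the tube, that equals one on the curve. Put
$$F(a,\xi)=\chi(a)f_{T(a)}(\xi)+(1-\chi(a))\xi,\qquad G_j(x)=\mu F\Big(a,\frac{u_j-u_0}\mu\Big),$$
with $G_j=u_j-u_0$ when $x_{m+1}=0$. As a function of $(x_1,\dots,x_{m+1})$, each $G_j$ is homogeneous of degree one and smooth off the origin, hence Lipschitz. So $g_j=G_j-\sum x_iG_i$ is a monotone dynamic. Our curve $z(t)$ is one of its orbits, up to an increasing change of time. Along it, $x_0=1/(1+\sum z_i)$ tends to $1$ in the past and to $0$ in the future. ∎

**Remark 4.1.** The mutants are fixed strategies close to $p$. After the takeover, the mean strategy keeps oscillating and does not converge. The dynamic is constructed for the given game, and coincides with the replicator dynamic outside a thin cone of states. Multiplying it by $\exp(-1/(1-x_0))$ makes it $C^\infty$ without changing its orbits, but the growth rates then have zero linear part at $x_0=1$. The construction does not use regularity of $p$.

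## 5 Three Strategies

Suppose $\theta>0$, and let $W$ be a plane on which the maximum in Definition 2.3 is attained. Identify $W$ isometrically with $\mathbb C$, oriented so that
$$B(a,b)=\langle a,e^{-i\theta}b\rangle/\cos\theta.\tag{3}$$
Consider a list spanning $W$ and containing $m$ distinct directions. The lines $B(v,\cdot)=0$ are obtained from these directions by a fixed rotation. Let their arguments be $\varphi_0<\dots<\varphi_m=\varphi_0+\pi$. The *gaps* $\alpha_j=\varphi_j-\varphi_{j-1}$ are also the angles between consecutive directions.

**Lemma 5.1.** *If all gaps are less than $2\theta$, the list reverses $W$. If $m<\pi/(2\theta)$, the list is damped.*

*Proof.* The vector $d_j=ie^{i(\varphi_j-\theta)}$ is parallel to a member of the list, and
$$B(d_j,\rho e^{i\psi})=\rho\sin(\psi-\varphi_j)/\cos\theta .$$
For $0<\delta<\theta+\pi/2-\max\alpha_j$, move in direction $d_j$ from the ray of argument $\varphi_{j-1}-\delta$ to that of argument $\varphi_j-\delta$. This edge is favourable. It multiplies the modulus by
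$$\cos(\theta-\alpha_j-\delta)/\cos(\theta-\delta).$$
If all $\alpha_j<2\theta$, the product of these factors exceeds one for small $\delta$. It tends to zero at the other end of the range of $\delta$. So it equals one for some $\delta$, which proves the first claim.

For the second claim, we take $L$ even, and linear on the sector between $\varphi_{j-1}$ and $\varphi_j$, with gradient a positive multiple of $n_j=e^{i(\varphi_j-\theta-\beta_j)}$. Here
$$\max(0,\alpha_j-\theta-\pi/2)<\beta_j<\min(\alpha_j,\pi/2-\theta).$$
These inequalities make $L$ positive on the sector. The pieces can be joined continuously if $\prod R_j=1$, where
$$R_j=\cos(\theta+\beta_j-\alpha_j)/\cos(\theta+\beta_j).$$
Near the upper end of the range of $\beta_j$ we have $R_j>1$. At the lower end, $R_j$ tends to $\max(0,\cos(\theta-\alpha_j))/\cos\theta$. By concavity of $\log\cos$, the product of these limits is at most
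$$\big(\cos(\pi/m-\theta)/\cos\theta\big)^m<1.$$
So suitable $\beta_j$ exist.

The vector $e^{i\theta}n_j$ lies inside the $j$th sector. By (3), $\langle v,n_j\rangle$ has the sign of $B(v,y)$ whenever $y$ is in the closed sector and $B(v,y)\ne0$. There are finitely many pairs $(v,j)$, so admissible coefficients decrease $L$ at rate at least $c\sum|a_v|$ for some $c>0$. Thus the list is damped. ∎

The threshold recalls the angle condition of Asplund (1970) for $m$-cyclic monotonicity of a linear operator. We can now answer the first part of our question.

**Theorem 5.1.** *For a regular ESS $p$, the following are equivalent:*

**(a)** *$p$ withstands every finite list of mutants;*

**(b)** *no finite list of mutants overthrows $p$;*

**(c)** *the support of $p$ carries a partnership game.*

*If they fail, some list of at most $\lfloor\pi/(2\theta)\rfloor+2$ mutants overthrows $p$.*

*Proof.* Clearly (a) implies (b), and (c) implies (a) by Theorem 3.1. If $\theta>0$, then $\lfloor\pi/(2\theta)\rfloor+1$ equally spaced directions reverse $W$ by Lemma 5.1. Apply Theorem 4.1. ∎

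**Theorem 5.2.** *If $p$ is a regular ESS with $s=3$ and $\theta>0$, then*
$$\frac\pi{2\theta}\le N(p)\le\frac\pi{2\theta}+2.$$

*Proof.* Here $V=W$. By Lemma 5.1, every list of fewer than $\pi/(2\theta)$ vectors is damped, lists on a line being damped in any case. Apply Proposition 3.1 and Theorem 5.1. ∎

**Remark 5.1.** For any support, $\theta>\pi/4$ implies $N(p)=3$, by Theorems 3.1 and 5.1. This covers all the games of Example 2.1.

## 6 Larger Supports

One additional dimension allows $m$ directions to do the work of all their differences. The mechanism resembles Fourier–Motzkin elimination. Small tilts into additional dimensions also appear in work on products of projections (Kopecká and Paszkiewicz, 2015).

**Lemma 6.1.** *Let $U$ be a finite list in a subspace $W\subsetneq V$ whose pairwise differences reverse $W$. Choose $\nu\in V$ with $|\nu|=1$ and $B(\nu,W)=0$. For small $\delta>0$, the list $(\nu+\delta v)_{v\in U}$ reverses $W\oplus\mathbb R\nu$.*

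*Proof.* Write points as $y+\delta\eta\nu$ with $y\in W$, and put $q_v(y)=-B(v,y)$. Then
$$-\delta^{-1}B(\nu+\delta v,\;y+\delta\eta\nu)=q_v(y)-\eta-\delta\eta B(v,\nu).\tag{4}$$
Take a reversing polygon from $y_0$ to $-y_0$. Each edge is a positive multiple of some $v-v'$, with $q_v>q_{v'}$ along it. After subdividing, we can assign to each edge a constant level $\eta$ with $q_v>\eta>q_{v'}$ along it. By (4), both $\nu+\delta v$ and $-(\nu+\delta v')$ are favourable directions along the edge lifted to this level. Their sum is $\delta(v-v')$.

At a vertex, both the old and the new level lie strictly between $\min_vq_v$ and $\max_vq_v$. We can raise the level favourably using a maximizing $v$, or lower it using a minimizing one. In the same way, at $-y_0$ we pass to the negative of the first level.

These changes of level displace $y$ by $O(\delta^2)$ in total. The original edges span $W$, so we can cancel the displacement by changing their lengths by $O(\delta^2)$. All the strict inequalities persist for small $\delta$. Finally, replace each lifted edge by a fine staircase in its two directions. The new edges span $W\oplus\mathbb R\nu$. ∎

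**Theorem 6.1.** *Let $\theta>0$. If integers $0\le r\le s-3$ and $b\ge2$ satisfy $b^{2^r}>1+1/\theta$, then some list of at most $2(r+1)b+1$ mutants overthrows $p$.*

*Proof.* Let $e_1,e_2$ be an orthonormal basis of the plane of Section 5. Take the vectors $e_1+te_2$ and $e_2+te_1$ for $M=b^{2^r}$ equally spaced values of $t$ from $-1$ to $1$. The gaps are at most $2/(M-1)<2\theta$. So the plane is reversed by two arithmetic progressions of length $M$.

Suppose a subspace is reversed by $2j$ progressions of length $\ell^2$, with steps parallel to $e_1$ or $e_2$. Rescaling each progression, we may assume that its step is $e_1$ or $e_2$. Now
$$\{a+te_i:0\le t<\ell^2\}=\{a+te_i:0\le t<\ell\}-\{-t\ell e_i:0\le t<\ell\}.$$
So all these vectors are differences of members of $2j+2$ progressions of length $\ell$. By Lemma 6.1, a subspace of one higher dimension is reversed by $2j+2$ progressions of length $\ell$, again with steps parallel to $e_1$ or $e_2$. After $r$ repetitions we have $2(r+1)b$ vectors. Apply Theorem 4.1. ∎

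With $r=7$ and $b=2$, this gives the $33$ mutants mentioned in the introduction.

We now show that a small twist still provides protection. For a polygon $\gamma$ in $V$, define
$$\operatorname{cost}\gamma=\int|B(\dot\gamma,\gamma)|,\qquad A(\gamma)=\int K(\dot\gamma,\gamma).$$
The next lemma is related to the displacement estimates of Kirchheim, Kopecká and Müller (2009, 2011) for orthogonal projections. Its induction over subspaces of decreasing dimension is inspired by their work and by the stratifications of Mostowski (1985). We use no result from these papers.

**Lemma 6.2.** *There is an absolute constant $C_0\geq1$ with the following property. Let $\tau=\tan\theta\le1$, and let $U$ be a list of $m\ge2$ vectors spanning a space $W\subset V$ of dimension $d$. Every closed polygon $\gamma$ in $W$ with edges parallel to members of $U$ satisfies*
$$|A(\gamma)|\le\tau\,m^{C_0^{\,d}}\operatorname{cost}\gamma.$$

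*Proof.* We work in $W$, where $|B(a,b)|\le2|a||b|$. We use three elementary facts.

- An edge of length $\ell$ costs at least $\ell^2/4$.
- A closed polygon of length $\ell$ has $|A|\le\tau\ell^2$.
- A quadrilateral of diameter $R$, with two opposite sides of length at most $\ell$, has $|A|\le2\tau\ell R$. Indeed, $A$ is $\pm K$ evaluated on the diagonals.

For a subspace $F$, call $\nu$ *normal* to $F$ if $B(\nu,F)=0$. Let $P_F$ be the projection onto $F$ along the normal vectors. Positive definiteness gives $\|P_F\|\le2$ and $|y-P_Fy|\le2\operatorname{dist}(y,F)$. Moreover,
$$B(P_Fa,y)=B(a,y)\ \ (y\in F),\qquad|B(\nu,y)|\le2|\nu|\operatorname{dist}(y,F)\ \ (\nu\text{ normal to }F).\tag{5}$$
Consequently, projecting a polygon of length $\ell$ that lies within distance $h$ of $F$ adds at most $4\ell h$ to its cost. Fix an orthonormal basis of each normal space. To *split* a normal step means to replace it by its components in this basis.

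A *circuit of rank $j$ and size $n\ge\max(d,2)$* is a closed polygon with the following structure.

- Its edges are parallel to members of a spanning list of at most $n$ vectors.
- It is cut into *links* at marked vertices.
- Each marked vertex is assigned a *flat* containing it, from a family of at most $n$ subspaces of dimension $j$.

The *weight* of a link is its cost plus its squared length, and the weight of a circuit is the sum over its links. Links of length zero may be discarded. Write $X\lesssim Y$ for $X\le n^CY$ with $C$ absolute.

**Claim.** A circuit of rank $j\ge1$, size $n$ and weight $\Omega$ can be replaced by a circuit of rank $j-1$, size $n^{10}$ and weight $\lesssim\Omega$, changing $A$ by $\lesssim\tau\Omega$.

The claim implies the lemma. With each edge as a link, $\gamma$ is a circuit of rank $d$, size $m$ and weight at most $5\operatorname{cost}\gamma$. In a circuit of rank $0$ every link is closed, so $|A|$ is at most $\tau$ times the weight. The $d$ reductions lose a factor $m^{O(10^d)}$. We prove the claim in five steps.

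*Step 1: new flats.* Let $U'$ consist of the given directions and the normal bases of the flats, so that $|U'|\le n^3$. The new family $\mathcal G$ consists of the following subspaces:

- $\{y\in F:B(P_Fv,y)=0\}$, for each flat $F$ and each $v\in U'$ with $P_Fv\ne0$;
- for distinct flats $F,F'$, the orthogonal complement in $F$ of a unit vector of $F$ maximizing $|y-P_{F'}y|$.

Denote this maximum by $\sigma(F,F')$. We have $1\le|\mathcal G|\le n^5$. Put $\rho(y)=\operatorname{dist}(y,\bigcup\mathcal G)$. For $y\in F$ and $v\in U'$,
$$|B(P_Fv,y)|\ge|P_Fv|\,\rho(y),\qquad|y-P_{F'}y|\ge\sigma(F,F')\,\rho(y).\tag{6}$$
The first inequality follows by moving $y$ along $P_Fv$ to the corresponding new flat. The second follows from the singular value decomposition.

The new directions are the members of $U'$, the normal bases of the $G\in\mathcal G$, and the vectors $P_Gv$ and $P_GP_Fv$ for $v\in U'$. There are at most $n^3+n^6+n^8+n^9\le n^{10}$ of them.

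*Step 2: blocks.* Put $\eta=1/(100n)$. Starting at a marked vertex $o$, with $\rho=\rho(o)$, take the longest run of links that have length at most $\eta\rho$ and lie within $\eta\rho$ of $o$. Call this run, which may have no links, a *block*, and call the next link its *bridge*. Start the next block at the end of the bridge. Stop when the circuit has been traversed once. The last block has no bridge.

Fix a block, and let $G\in\mathcal G$ be nearest to $o$. Form a graph whose vertices are the flats of the block and whose edges are its links, with their lengths. Choose a minimum spanning tree and a root.

If a tree edge of length $\ell$ joins $F$ and $F'$, apply (6) at the endpoint of that link in $F$. This gives $\sigma(F,F')\le4\ell/\rho\le1/n$, and hence
$$|y-P_{F'}y|\le6\ell\quad\text{for }y\in F,\ |y-o|\le\rho/2.\tag{7}$$
The *climb* of $y\in F$ is the polygon obtained by projecting successively onto the ancestors of $F$, up to the root, and then onto $G$. Denote its endpoint by $Ty$. If $|y-o|\le\rho/4$, then by (7) the climb stays within $\rho/2$ of $o$ until it reaches the root, and its total length is at most $4\rho$. Its vertices depend on $y\in F$ through linear maps of norm at most $2(1+1/n)^n\le6$.

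*Step 3: moving a link into one flat.* Consider a link of the block, with length $\ell$ and weight $\omega$. By minimality of the tree, the tree path between its two flats has only edges of length at most $\ell$. Let $E$ be their lowest common ancestor. Extend the link at both ends by the split climbs up to $E$.

By (7), the extended link has length $\lesssim\ell$ and stays within $7n\ell$ of its initial point, which lies in $E$. Its directions belong to $U'$, and by (5) its cost is $\lesssim\omega$. Its projection $\zeta$ onto $E$ has the same endpoints, length $\lesssim\ell$ and cost $\lesssim\omega$. It lies within $21n\eta\rho<\rho/4$ of $o$. The first inequality in (6) now gives
$$\operatorname{length}\zeta\lesssim\omega/\rho.\tag{8}$$
The closed polygon formed by the link, the two partial climbs and $\zeta$ has $|A|\lesssim\tau\ell^2$.

*Step 4: moving it into $G$.* Let $[y,y+a]$ be an edge of $\zeta$. We have $Ta=P_G(a+\sum\nu_i)$, where the $\nu_i$ are normal to the ancestors of $E$ and $|\nu_i|\lesssim|a|$. Join $Ty$ to $T(y+a)$ by the step $P_Ga$, followed by the projections onto $G$ of the split $\nu_i$.

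This polygon uses only new directions and has length $\lesssim|a|$. Its points are within distance $\lesssim\rho$ of $y$ and of all the ancestors. By (5), its cost is $\lesssim\operatorname{cost}[y,y+a]+|a|\rho$. Together with the original edge and the two climbs, it bounds at most $n$ quadrilaterals and one loop of length $\lesssim|a|$. Their total $|A|$ is $\lesssim\tau|a|\rho$.

Sum over the edges of $\zeta$ using (8), and then over the links of the block. A block of weight $\Omega'$ is thereby replaced by a polygon in $G$ of cost $\lesssim\Omega'$. The block, its replacement and the two end climbs form a closed polygon with $|A|\lesssim\tau\Omega'$. Declare each edge of the replacement a link, with both ends assigned to $G$. The total weight of these links is $\lesssim\Omega'$.

*Step 5: bridges.* If a block and its bridge have total weight $\Omega''$, then
$$\rho^2\lesssim\Omega''.\tag{9}$$
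This is clear if the bridge has length at least $\eta\rho/2$. Otherwise the bridge leaves the ball of radius $\eta\rho$ about $o$, so the two ends of the block are at least $\eta\rho/2$ apart. By (8), their images in the root are at distance $\lesssim\Omega''/\rho$. By (7), each end is within distance $\lesssim\sqrt{\Omega''}$ of its image. Thus $\rho\lesssim\Omega''/\rho+\sqrt{\Omega''}$, which proves (9).

If there is only one block, its replacement is already closed. Otherwise, join the replacements of consecutive blocks by a single link, consisting of a reversed split climb, the bridge and a split climb. Join the last replacement to the first in the same way, without a bridge.

If the two blocks have parameters $\rho$ and $\rho'$, then by (5) this link has weight $\lesssim\rho^2+\rho'^2$ plus a constant times the weight of the bridge. Splitting its climbs changes $A$ by $\lesssim\tau(\rho^2+\rho'^2)$. The last block ends where the first begins, so its parameter is at most twice that of the first. By (9), these terms sum to $\lesssim\Omega$ and $\lesssim\tau\Omega$, respectively. This proves the claim. ∎

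**Theorem 6.2.** *There is an absolute constant $C>1$ such that a regular ESS withstands every list of $m\ge2$ mutants whenever*
$$\tan\theta\le m^{-C^{\min(m,s)}}.$$

*Proof.* Take $C=2C_0$. By Proposition 3.1, it suffices to show that every list $U$ of between $2$ and $m$ nonzero vectors is damped. We consider polygons in $W=\operatorname{span}U$ with edges parallel to members of $U$. By Lemma 6.2, closed ones satisfy $|A|\le\frac12\operatorname{cost}$. Define
$$\Phi(y)=\inf\{A(\gamma)+\tfrac12\operatorname{cost}\gamma:\gamma\text{ leads from }0\text{ to }y\}.$$
Closing up with a fixed polygon from $y$ to $0$ shows that $\Phi$ is finite, and $\Phi(0)=0$. The function $H(y)=|y|^2/2+\Phi(y)$ is positively homogeneous of degree two. For every polygon $\gamma$ from $y$ to $y'$,
$$H(y')-H(y)\le\int B(\dot\gamma,\gamma)+\tfrac12\int|B(\dot\gamma,\gamma)|.$$
Joining nearby points along a basis chosen from $U$ shows that $H$ is locally Lipschitz. Taking the steps $ta_vv$ one after another shows that admissible coefficients decrease $H$ at rate at least $\frac12\sum|a_v||B(v,y)|$.

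The flow $\dot y=-\sum_vB(v,y)v$ has admissible coefficients, and it converges to $0$. Indeed, in orthonormal coordinates on $W$ the matrix $M=\sum vv^{\mathsf T}$ is positive definite, and $y^{\mathsf T}M^{-1}y$ has derivative $-2|y|^2$. Since $H$ decreases strictly to $H(0)=0$ along this flow, it is positive off the origin. Thus $L=\sqrt H$ satisfies Definition 3.1. ∎

**Corollary 6.1.** *Let $p$ be a regular ESS with $\theta>0$, so that $s\ge3$. Then*
$$(\cot\theta)^{C^{-s}}<N(p)\le2(s-2)\Big((1+1/\theta)^{2^{3-s}}+1\Big)+1.$$
*There are absolute constants $c,\theta_0>0$ such that $\theta\le\theta_0$ implies $N(p)\ge c\log\log(1/\theta)$. If also $s\ge\log_2\log_2(1+1/\theta)+4$, then*
$$N(p)\le4\log_2\log_2(1+1/\theta)+9.$$
*Both upper bounds also hold for the least number of mutants that overthrow $p$.*

*Proof.* By Theorems 3.1 and 6.2, $N=N(p)$ satisfies $N^{C^{\min(N,s)}}>\cot\theta$. This gives both lower bounds. For the first upper bound, use Theorem 6.1 with $r=s-3$ and the least permitted $b$. For the second, take $b=2$ and $r=\lfloor\log_2\log_2(1+1/\theta)\rfloor+1$. ∎

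## 7 Conclusions

The static test of Ghatak, Rao and Shaiju corresponds to an invasion barrier that is uniform over mutants and monotone dynamics. When the barrier may depend on both, a regular ESS survives all multiple mutations exactly when its support carries a partnership game. Thus the failure of the Hawk–Dove ESS in the static test does not allow any fixed group of sufficiently rare mutants to displace it. In the Rock–Scissors–Paper games of Example 2.1, three mutants can.

Several questions remain. For fixed $s\ge4$, our lower and upper exponents of $1/\theta$ do not match, and we do not know whether $2^{3-s}$ is correct. Our stability results assume regularity, and we have no characterization for a general ESS with best replies outside its support. Finally, the takeovers use dynamics constructed for the purpose. It would be interesting to know which familiar imitation rules allow them.

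## References

Asplund, E. (1970). A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, Part 1, 1–9.

Bendor, J., Swistak, P. (1998). Evolutionary equilibria: characterization theorems and their implications. *Theory and Decision* 45, 99–159.

Boyd, R., Lorberbaum, J.P. (1987). No pure strategy is evolutionarily stable in the repeated Prisoner's Dilemma game. *Nature* 327, 58–59.

Cressman, R. (1992). *The Stability Concept of Evolutionary Game Theory.* Springer.

Cressman, R. (1997). Local stability of smooth selection dynamics for normal form games. *Math. Social Sci.* 34, 1–19.

Dubey, V.K., Chakraborty, S. (2026). Stochastic evolutionary dynamics in structured populations: network degree governs evolutionary stability. arXiv:2610.05857.

Friedman, D. (1991). Evolutionary games in economics. *Econometrica* 59, 637–666.

Ghatak, A., Rao, K.S.M., Shaiju, A.J. (2012). Evolutionary stability against multiple mutations. arXiv:1201.2467.

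Güntürk, C.S., Thao, N.T. (2023). Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements. *Pure Appl. Funct. Anal.* 8, 519–532.

Kirchheim, B., Kopecká, E., Müller, S. (2009). Do projections stay close together? *J. Math. Anal. Appl.* 350, 859–871.

Kirchheim, B., Kopecká, E., Müller, S. (2011). Monotone curves. *Math. Ann.* 351, 81–98.

Kopecká, E., Paszkiewicz, A. (2015). Strange products of projections. arXiv:1508.05029.

Maynard Smith, J., Price, G.R. (1973). The logic of animal conflict. *Nature* 246, 15–18.

Mostowski, T. (1985). Lipschitz equisingularity. *Dissertationes Math.* 243.

Samuelson, L., Zhang, J. (1992). Evolutionary stability in asymmetric games. *J. Econom. Theory* 57, 363–391.

Sandholm, W.H. (2010). Local stability under evolutionary game dynamics. *Theor. Econ.* 5, 27–50.

Taylor, P.D., Jonker, L.B. (1978). Evolutionarily stable strategies and game dynamics. *Math. Biosci.* 40, 145–156.

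Tu, Y.-S., Juang, W.-T. (2018). Evolutionarily stable preferences against multiple mutations in multi-player games. arXiv:1810.12660.

Weibull, J.W. (1995). *Evolutionary Game Theory.* MIT Press.
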